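\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amsfonts}

\def\back{\noindent\kern-5mm}
\def\de{{\rm d}}
\def\bE{{\mathbf E}}
\def\bP{{\mathbf P}}
\def\bR{{\mathbb R}}
\def\one{{\mathbf 1}}
\def\bM{{\mathbf M}}
\def\bA{{\mathbf A}}
\def\by{{\mathbf y}}
\def\bz{{\mathbf z}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Goodness of fit test for diffusion processes without ergodicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The test of Negri and Nishiyama for the drift of a scalar diffusion rests on the convergence of the score marked empirical process to a time changed Brownian motion, which they proved in the ergodic case. We replace ergodicity by a necessary and sufficient condition. On the scale of the empirical quantiles, the standardized process converges to a Brownian motion if and only if the longest interval crossed in both directions up to time $T$ has length $o_\bP(\sqrt T)$. No recurrence is assumed. The same length bounds the error in the size of the test, for every $T$ and with a universal constant. With a suitable weight, the test is asymptotically distribution free under every recurrent null hypothesis and consistent against every alternative. Under a transient null hypothesis no test has the latter property.
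\end{abstract}

\noindent{\bf Key words:} marked empirical process, null recurrence, transience, asymptotically distribution free tests, consistency.

\noindent{\bf 2020 MSC:} 60F17; 60J60; 62M02.

\section{Introduction}
Let $X$ solve $\de X_t=S(X_t)\de t+\sigma(X_t)\de W_t$, where $\sigma$ is known, and suppose that the hypothesis $S=S_0$ is to be tested from the path $\{X_t:0\le t\le T\}$. For a positive weight $w$ put
$$
V_T(x)=\frac1{\sqrt{A_T}}\int_0^T\one_{(-\infty,x]}(X_t)\frac{w(X_t)}{\sigma(X_t)}\big(\de X_t-S_0(X_t)\de t\big),\qquad A_T=\int_0^Tw(X_t)^2\de t .
$$
For $w=\sigma$ this is, up to normalization, the score marked empirical process of Negri and Nishiyama (2009). For ergodic $X$ and bounded $\sigma$ they proved that it converges under the null hypothesis to a time changed Brownian motion. Thus $\sup_x|V_T(x)|$ gives an asymptotically distribution free test, which they showed to be consistent against ergodic alternatives.

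We ask for which drifts this limit theorem is true. Let $Q_T(u)$, $0\le u\le1$, be the value of $V_T$ at the $u$-quantile of the occupation measure weighted by $w^2$. This reparametrization does not change the supremum. Let $R_T$ be the length, in the metric $w\,\de x/\sigma$, of the longest interval that the path crosses in both directions up to time $T$. Our main result, Theorem \ref{iff}, states that for $w=1$ and for every nonexplosive diffusion
$$
Q_T\text{ converges to a standard Brownian motion}\quad\Longleftrightarrow\quad R_T=o_\bP(\sqrt T).
$$
The condition holds for ergodic processes, for subdiffusive processes and for processes with a drift bounded below by a positive constant. It fails for the Wiener process. Three further results concern the test. Its error in size is bounded in terms of $R$, uniformly over all models and horizons (Theorem \ref{rate}). A square integrable weight makes it asymptotically distribution free for every recurrent diffusion (Theorem \ref{rec}), a statement that contains the result of Negri and Nishiyama on their test. One explicit such weight gives consistency against all alternatives, and recurrence is necessary for any test to achieve this (Theorem \ref{cons}).

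Marked empirical processes were used to check time series models by Koul and Stute (1999). For diffusions, later work has dealt with other statistics (Kutoyants, 2010), parametric hypotheses (Kleptsyna and Kutoyants, 2014) and discrete observations (Masuda, Negri and Nishiyama, 2011; Tsukuda and Nishiyama, 2020). All these papers assume ergodicity. We keep to a simple hypothesis and a continuous record. For null recurrent processes, H\"opfner and L\"ocherbach (2003) give limit theorems for martingales under regular variation, and Cs\'aki and F\"oldes (2000) study the asymptotic independence of additive functionals from their clock. Loukianova and Loukianov (2008) cover all recurrent scalar diffusions, and obtain tightness rather than limit laws. It is known that some condition is needed. Marked empirical processes of unit root series have nonstandard limits (Chan and Zhang, 2013). For the Wiener process, $Q_T$ is the quantile transform, which Assaf, Forman and Pitman (2015) identified in law with the Vervaat transform. We know of no earlier characterization of the Brownian limit.

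The proof compares $V_T$ with the process in which $W$ is replaced by a Wiener process independent of $X$. One integral of the Green function bounds the cost of this replacement. The same integral turns out to be an average of the means of $\int_0^1Q_t(u)\de u$, and this gives the converse.

Section \ref{prel} fixes the notation and recalls the Green function. The limit theorem is proved in Section \ref{limit}. Sections \ref{test} and \ref{asy} treat the test under the null hypothesis and under the alternatives.

\section{Preliminaries}\label{prel}
Consider the equation
\begin{equation}\label{sde}
\de X_t=S(X_t)\de t+\sigma(X_t)\de W_t,\qquad X_0=x_0 .
\end{equation}
The following condition is assumed throughout, for every drift that appears.

\medskip
${\cal NE}$. {\em The function $S$ is Borel and locally bounded, $\sigma$ is continuous and positive, and the weak solution of \eqref{sde} does not explode.}
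\medskip

The solution is unique in law. Hence every martingale of the augmented filtration $({\cal F}_t)$ of $X$ is a stochastic integral with respect to $W$. The scale function and the speed measure are
$$
p_S(x)=\int_0^x\exp\Big\{-2\int_0^y\frac{S(v)}{\sigma(v)^2}\de v\Big\}\de y,\qquad m_S(\de x)=\frac{\de x}{\sigma(x)^2p_S'(x)} .
$$
If $p_S(\bR)=\bR$ the process is recurrent, and it is ergodic if in addition $m_S$ is finite. If $p_S(\bR)\neq\bR$ it is transient and $|X_t|\to\infty$ a.s. In the recurrent case the local time $L_t$ of $p_S(X)$ at any fixed point tends to infinity, and the ratio ergodic theorem (It\^o and McKean, 1965, Section 6.8) gives
\begin{equation}\label{ratio}
\frac1{L_T}\int_0^Tf(X_t)\de t\to\int f\,\de m_S\quad\text{a.s.},\qquad f\in{\cal L}^1(m_S).
\end{equation}

A {\em weight} is a continuous positive function $w$. For an interval $J$ let
$$
M_t(J)=\int_0^t(w\one_J)(X_s)\de W_s,\qquad A_t(J)=\int_0^t(w^2\one_J)(X_s)\de s .
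$$
We write $M_t(x)$ and $A_t(x)$ when $J=(-\infty,x]$, and $A_t=A_t(\bR)$. Kolmogorov's criterion gives a jointly continuous version of $M_t(x)$, as in the proof of Theorem VI.1.7 of Revuz and Yor (1999). Almost surely $M_T(\cdot)$ is constant on every interval where $A_T(\cdot)$ is constant. So the relation
$$
Q_T\big(A_T(x)/A_T\big)=M_T(x)/\sqrt{A_T},\qquad x\in\bR,
$$
defines a random element $Q_T$ of $C[0,1]$.

Put $g=w/\sigma$ and $\ell(\de y)=g(y)\de y$. Call $[y,z]$ a {\em round trip} up to time $t$ if during $[0,t]$ the path passes from $y$ to $z$ and also from $z$ to $y$. Let $R_t$ be the supremum of $\ell[y,z]$ over these intervals. It is nondecreasing in $t$.

We shall use a regularity condition on the normalization.

\medskip
${\cal N}$. {\em There are numbers $v_T>0$ such that $\log(A_T/v_T)=O_\bP(1)$ as $T\to\infty$ and, for every $\epsilon>0$,}
$$
\lim_{\delta\downarrow0}\limsup_{T\to\infty}\bP\big(A_{(1+\delta)T}-A_T>\epsilon v_T\big)=0 .
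$$
If $w$ and $1/w$ are bounded, then ${\cal N}$ holds with $v_T=T$ whatever the drift. For $w=1$ we always take $v_T=T$.

Given $T$ and $v_T$, write $p=p_S$ and replace $X_t,W_t,\sigma,w$ by
$$
p(X_{Tt}),\qquad W_{Tt}/\sqrt T,\qquad \sqrt T\,(p'\sigma)\circ p^{-1},\qquad \sqrt{T/v_T}\;w\circ p^{-1}.
$$
We call the result the {\em reduced model}. In it $\de X_t=\sigma(X_t)\de W_t$ on an open interval $I$ that $X$ never leaves, and we again call the starting point $x_0$. Its $Q_t$, $A_t$ and $R_t$ are the former $Q_{Tt}$, $A_{Tt}/v_T$ and $R_{Tt}/\sqrt{v_T}$. The weight $w=1$ is left unchanged. The rest of this section and Lemmas \ref{trip}--\ref{bias} refer to a reduced model.

Let $\eta$ be an independent standard exponential variable, and put $q=1+w^2$ and $\zeta=\inf\{t:t+A_t\ge\eta\}$. Thus $\zeta$ is a killing time of rate $q(X_t)$:
\begin{equation}\label{kill}
\bP(\zeta>t\mid X)=e^{-t-A_t}.
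\end{equation}
Let $H_y$ be the hitting time of $y$, let $h(x,y)=\bP_x(H_y<\zeta)$, and write $h(y)=h(x_0,y)$. The next facts are classical (It\^o and McKean, 1965, Sections 4.6 and 4.11, applied in the clock $t+A_t$). The equation $\sigma^2u''=2qu$ has a positive increasing solution $\psi$ and a positive decreasing solution $\varphi$ such that, with the positive continuous functions
$$
a=\psi'/\psi,\qquad b=-\varphi'/\varphi,\qquad c=a+b,
$$
we have
\begin{equation}\label{hit}
h(x,y)=e^{-\int_x^ya},\qquad h(y,x)=e^{-\int_x^yb},\qquad x\le y .
\end{equation}
The Wronskian $c\psi\varphi$ is constant. If $L^y_t$ is the local time of $X$ at $y$, then
\begin{equation}\label{green}
G(x,y):=\bE_xL^y_\zeta=\frac{2h(x,y)}{c(y)},\qquad \bE_x\int_0^\zeta f(X_t)\de t=\int_IG(x,y)\frac{f(y)}{\sigma(y)^2}\de y
\end{equation}
for $f\ge0$. In particular
\begin{equation}\label{end}
\bP_x(X_\zeta\in J)=\int_JG(x,y)\frac{q(y)}{\sigma(y)^2}\de y\ \ge\ \int_Jh(x,y)\frac{2g(y)^2}{c(y)}\de y=\bE_xA_\zeta(J).
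\end{equation}
This formula gives $\bP_y(X_\zeta>y)=(c\varphi)(y)^{-1}\int_{z>y}\varphi''(z)\de z\le(b/c)(y)$, and in the same way $\bP_y(X_\zeta<y)\le(a/c)(y)$. The two probabilities add up to one, so
\begin{equation}\label{side}
\bP_y(X_\zeta>y)=(b/c)(y),\qquad \bP_y(X_\zeta<y)=(a/c)(y).
\end{equation}
The quantity that governs the problem is
$$
\beta=\int_Ih\,\frac{ab}{c^2}\,\de\ell .
$$
We write $\beta_T$ to show its dependence on the original horizon. Below, $C$ denotes universal constants and $B$ is a standard Brownian motion on $[0,1]$.

\section{A limit theorem}\label{limit}
We first compare $\beta$ with the longest round trip.

\begin{lemma}\label{trip}
We have $\beta\le1$, $\beta\le2\bE R_\zeta$, and $\bP(R_\zeta>r)\le C\beta r^{-5}$ for all $r>0$.
\end{lemma}
\begin{proof}
By \eqref{hit}, $\int h\,(a\wedge b)\de y\le2$. By \eqref{end}, $\int hg^2/c\,\de y\le1/2$. Since $a^2b^2/c^3\le a\wedge b$, the Cauchy--Schwarz inequality gives $\beta\le1$.

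For $y>x_0$, \eqref{side} shows that $(ha/c)(y)=\bP(H_y<\zeta,X_\zeta<y)$. Integration over $y>x_0$ against $\ell$ yields the expected length of $[X_\zeta\vee x_0,\max_{t\le\zeta}X_t]$, which is a round trip. The part $y<x_0$ is symmetric. Hence $\beta\le2\bE R_\zeta$.

For the last bound let $x_0\le z<z'$ and $K=\int_z^{z'}c$. By \eqref{hit}, the probability that $[z,z']$ is a round trip up to time $\zeta$ is $h(z)e^{-K}$. Divide $[z,z']$ into the intervals
$$
I_n=\Big\{y\in[z,z']:n\le\int_y^{z'}c\le n+1\Big\},\qquad d_n=\ell(I_n),\qquad n\ge0 .
$$
Let $y\in I_n=[y_1,y_2]$. Then $h(y)\ge h(z)e^{n-K}$. As $\int_{I_n}c\le1$, formulas \eqref{side} and \eqref{end} and the Cauchy--Schwarz inequality give
$$
(b/c)(y)\ge\frac2e\int_y^{y_2}\frac{g^2}{c}\ge\frac2e\,\ell[y,y_2]^2,\qquad (a/c)(y)\ge\frac2e\,\ell[y_1,y]^2 .
$$
Therefore
$$
\int_z^{z'}h\frac{ab}{c^2}\de\ell\ge\frac4{30e^2}\,h(z)e^{-K}\sum_ne^nd_n^5 .
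$$
By H\"older's inequality, $\ell[z,z']^5\le(\sum_ne^{-n/4})^4\sum_ne^nd_n^5$. So the probability of the round trip is at most $C\ell[z,z']^{-5}\int_z^{z'}habc^{-2}\de\ell$. The same holds to the left of $x_0$. Starting from $x_0$, lay intervals of $\ell$-length $r/2$ end to end in both directions, as long as they fit in $I$. If $R_\zeta>r$, one of them is a round trip. Summing the bounds finishes the proof.
\end{proof}

Let $W'$ be a Wiener process independent of $(X,\eta)$. Define $M'$ and $Q'$ like $M$ and $Q$, with the same $X$ but with $W'$ as integrator. Given $X$, the process $M'_1(\cdot)$ is centred Gaussian with independent increments and variance $A_1(\cdot)$. Hence $Q'_1$ has exactly the law of $B$.

The law $\nu$ of $X_\zeta$ has a positive density on $I$. Let ${\cal D}_k$ be the partition of $I$ into $2^k$ intervals of equal $\nu$-measure, and put
$$
\omega_k(t)=\max_{J\in{\cal D}_k}\sup_{x,y\in J}|M_t(x)-M_t(y)| .
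$$
Define $\omega_k'(t)$ in the same way from $M'$.

\begin{lemma}\label{osc}
For $k\ge0$, the ${\cal L}^4$ norms of $\sup_{t\le\zeta}\omega_k(t)$ and $\sup_{t\le\zeta}\omega'_k(t)$ are at most $C2^{-k/5}$.
\end{lemma}
\begin{proof}
By \eqref{end}, $\bE A_\zeta(J)\le\nu(J)$ and $\sup_x\bE_xA_\zeta(J)\le1\wedge\int_Jh^{-1}\de\nu$. The Markov property then gives
$$
\bE A_\zeta(J)^2=2\bE\int_0^\zeta\bE_{X_t}[A_\zeta(J)]\,\de A_t(J)\le2\nu(J)\Big(1\wedge\int_J\frac{\de\nu}h\Big).
$$
A path that ends beyond $y$ has visited $y$, so $h(y)\ge\bP(X_\zeta<y)\wedge\bP(X_\zeta>y)$. If $J$ is the $j$th cell of ${\cal D}_n$ counted from the nearer end and $j\ge2$, it follows that $\int_Jh^{-1}\de\nu\le1/(j-1)$. Put $\eta$ into the initial $\sigma$-field, so that $\zeta$ is a stopping time. The Burkholder--Davis--Gundy inequality yields
$$
\bE\max_{J\in{\cal D}_n}\sup_{t\le\zeta}|M_t(J)|^4\le C\sum_{J\in{\cal D}_n}\bE A_\zeta(J)^2\le C(n+1)2^{-n}.
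$$
By binary expansion and continuity, $\omega_k(t)\le2\sum_{n>k}\max_{J\in{\cal D}_n}|M_t(J)|$. Summing the norms proves the claim. The proof for $M'$ is the same.
\end{proof}

Next we replace $W$ by $W'$ gradually in time, in the manner of Lindeberg. Let $J_1,\dots,J_N$ be the cells of ${\cal D}_k$ from left to right. Write $\bM_t$, $\bM'_t$ and $\bA_t$ for the vectors with coordinates $M_t(J_j)$, $M'_t(J_j)$ and $A_t(J_j)$.

\begin{lemma}\label{swap}
Let $0<\delta\le1$, and let $\vartheta$ be uniform on $[1,1+\delta]$ and independent of everything else. Let $f(\by,\bz)$ be a smooth function on $\bR^N\times\bR^N$ that vanishes for $\by$ outside a bounded set. Suppose that $|f|\le1$ and that, for all $i,j$,
$$
\delta^{-1}|\partial_{y_j}f|+|\partial_{z_i}\partial_{y_j}f|+|\partial^2_{y_i}\partial_{y_j}f|\le\Lambda .
$$
Then for every $K>0$
$$
\big|\bE f(\bM_1+\bM'_\vartheta-\bM'_1,\bA_\vartheta)-\bE f(\bM'_\vartheta,\bA_\vartheta)\big|\le Ce^K\Lambda\beta+2\bP(A_1>K).
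$$
\end{lemma}
\begin{proof}
Make $f$ periodic in $\by$ with a large period and take Fej\'er means. These operations keep the bounds on $f$ and approximate it pointwise. It is therefore enough to treat a real finite sum $f=\sum_\theta e^{{\rm i}\theta\cdot\by}f_\theta(\bz)$ that satisfies the same bounds. For $t\le1$ put
$$
F_t(\by)=\bE\big[f(\by+\bM'_\vartheta-\bM'_t,\bA_\vartheta)\mid{\cal F}_t\big],\qquad \tau=1\wedge\inf\{t:A_t\ge K\}.
$$
The difference in the statement is $\bE F_1(\bM_1)-F_0(0)$. Since $\{\tau<1\}=\{A_1>K\}$, we have to bound $\bE F_\tau(\bM_\tau)-F_0(0)$.

Let $\Theta^\theta_t=\frac12\sum_j\theta_j^2A_t(J_j)$. The bounded martingale $U^\theta_t=\bE[e^{-\Theta^\theta_\vartheta}f_\theta(\bA_\vartheta)\mid{\cal F}_t]$ has a representation $\de U^\theta_t=\xi^\theta_t\de W_t$. Integrating out $W'$ gives $F_t(\by)=\sum_\theta e^{{\rm i}\theta\cdot\by+\Theta^\theta_t}U^\theta_t$. The process $e^{{\rm i}\theta\cdot\bM_t+\Theta^\theta_t}$ is a bounded martingale up to $\tau$. So the product rule gives
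\begin{equation}\label{prod}
\bE F_\tau(\bM_\tau)-F_0(0)=\sum_j\bE\int_0^\tau(w\one_{J_j})(X_t)\,\Xi^j_t(\bM_t)\de t,
\end{equation}
where $\Xi^j_t(\by)=\sum_\theta{\rm i}\theta_je^{{\rm i}\theta\cdot\by+\Theta^\theta_t}\xi^\theta_t$. For fixed $j$ and $\by$, the martingale part of the continuous semimartingale $Y_t=\partial_{y_j}F_t(\by)$ is $\int\Xi^j_t(\by)\de W_t$. We estimate its quadratic variation.

For $\bz'\in[0,\infty)^N$ let $\phi(\bz,\bz')=\bE\,\partial_{y_j}f(\by+{\mathbf n},\bz+\bz')$, where ${\mathbf n}$ has independent $N(0,z_i')$ coordinates. Then $|\phi|\le\delta\Lambda$. By the heat equation, $\phi$ is $\Lambda$-Lipschitz in each of its two arguments for the norm $\sum_i|z_i|$. With $\chi=\delta^{-1}\one_{[1,1+\delta]}$, the Markov property gives
$$
Y_t=u(t,\bA_t,X_t),\qquad u(t,\bz,x)=\bE_x\int_0^\infty\chi(t+s)\phi(\bz,\bA_s)\de s .
$$
The function $u$ is $2\Lambda$-Lipschitz in $t$ and $\Lambda$-Lipschitz in $\bz$.

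To compare two starting points $x$ and $x'$, start at $x$ and let $H=H_{x'}$. The integral defining $u$ is bounded by $\Lambda$. On $\{H<\infty\}$ it differs from the same integral for the path shifted by $H$ by at most $\Lambda H+2\Lambda H+\Lambda A_H$. These three terms come from the time interval $[0,H]$, from the translation of $\chi$, and from the translation of the second argument of $\phi$. The strong Markov property and \eqref{kill} now give
$$
|u(t,\bz,x)-u(t,\bz,x')|\le3\Lambda\,\bE_x[1\wedge(H+A_H)]\le5\Lambda\big(1-h(x,x')\big).
$$
The roles of $x$ and $x'$ can be exchanged. So by \eqref{hit}, $u$ is locally Lipschitz in $x$, with $|\partial_xu|\le5\Lambda\kappa$ a.e., where $\kappa=a\wedge b$. Thus for $s<t\le1$
$$
|Y_t-Y_s|\le5\Lambda\Big(t-s+A_t-A_s+\Big|\int_{X_s}^{X_t}\kappa\Big|\Big).
$$
Sum the squares over partitions whose mesh tends to zero. As $\kappa$ is continuous, we obtain $|\Xi^j_t(\by)|\le5\Lambda(\kappa\sigma)(X_t)$ almost everywhere for $\de t\otimes\bP$. This holds simultaneously for all rational $\by$, and then for all $\by$ by continuity. By \eqref{kill} and \eqref{green}, the absolute value of \eqref{prod} is at most
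$$
5\Lambda e^{1+K}\bE\int_0^\zeta(w\kappa\sigma)(X_t)\de t=10\Lambda e^{1+K}\int_Ih\frac\kappa c\,\de\ell\le20\Lambda e^{1+K}\beta,
$$
where the last step uses $\kappa\le2ab/c$.
\end{proof}

The last lemma shows that $\beta$ is also an exact bias.

\begin{lemma}\label{bias}
If $w=1$, then $\displaystyle\bE\Big[\zeta^{3/2}\int_0^1Q_\zeta(u)\de u\Big]=\beta$.
\end{lemma}
\begin{proof}
Here $q=2$, and $\zeta$ is an independent exponential time of rate $2$. By the occupation formula, the variable in brackets equals $\int_IM_\zeta(x)L^x_\zeta\,\sigma(x)^{-2}\de x$. The corresponding integral of absolute values is at most $\zeta\omega_0(\zeta)$, so Lemma \ref{osc} allows the use of Fubini's theorem.

Fix $x$ and consider
$$
Z_t=\bE\Big[\int_0^\infty e^{-2s}\de L^x_s\Bigm|{\cal F}_t\Big]=\int_0^te^{-2s}\de L^x_s+e^{-2t}G(X_t,x).
$$
This martingale is square integrable, because $L^x_\zeta$ is exponentially distributed given that it is positive. By the It\^o--Tanaka formula, $\de Z_t=e^{-2t}\partial_1G(X_t,x)\sigma(X_t)\de W_t$. For $y<x$ we have $\partial_1G(y,x)=a(y)G(y,x)$. Computing $\bE[M_t(x)Z_t]$ both by parts and from the bracket gives
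\begin{multline*}
\bE\int_0^te^{-2s}M_s(x)\de L^x_s+e^{-2t}\bE[M_t(x)G(X_t,x)]\\
=\bE\int_0^te^{-2s}\one_{\{X_s<x\}}(a\sigma)(X_s)G(X_s,x)\de s .
\end{multline*}
Let $t\to\infty$. The second term tends to zero, as $G(\cdot,x)$ is bounded and $\bE M_t(x)^2\le t$. The first tends to $\bE\int_0^\zeta M_s(x)\de L_s^x=\bE[M_\zeta(x)L^x_\zeta]$. Hence
$$
\bE[M_\zeta(x)L^x_\zeta]=\bE\int_0^\zeta\one_{\{X_s<x\}}(a\sigma)(X_s)G(X_s,x)\de s .
$$
By \eqref{end} and \eqref{side}, $\int_{x>y}G(y,x)\sigma(x)^{-2}\de x=b(y)/(2c(y))$. The expectation in the statement is therefore $\bE\int_0^\zeta\frac{ab\sigma}{2c}(X_s)\de s$, which equals $\beta$ by \eqref{green}.
\end{proof}

We return to the model \eqref{sde}. Limits are taken as $T\to\infty$, and $\Rightarrow$ denotes weak convergence in $C[0,1]$.

\begin{theorem}\label{suff}
If condition ${\cal N}$ holds and $R_T=o_\bP(\sqrt{A_T})$, then $Q_T\Rightarrow B$.
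\end{theorem}
\begin{proof}
By ${\cal N}$ there are $\delta,K>0$ such that, for all large $T$, the inequalities
$$
v_{(1+\delta)T}/K\le A_{(1+\delta)T}\le A_T+v_T\le(K+1)v_T
$$
hold with positive probability. So $v_{(1+\delta)T}=O(v_T)$. By iteration and monotonicity, $R_{sT}=o_\bP(\sqrt{v_T})$ for each $s>0$.

Now pass to the reduced models. Since $\zeta\le\eta$, we have $R_\zeta\to0$ in probability. By Lemma \ref{trip} these variables are uniformly integrable, and so $\beta_T\le2\bE R_\zeta\to0$.

Fix $k$, and a smooth $f$ with compact support and $|f|\le1$. Replacing $\vartheta$ by $1$ changes each expectation in Lemma \ref{swap} by at most a constant, depending on $f$ and $k$, times $\bE[1\wedge(A_{1+\delta}-A_1)^{1/2}]$. Let $T\to\infty$, and then $K\to\infty$ and $\delta\to0$. By ${\cal N}$,
$$
\bE f(\bM_1,\bA_1)-\bE f(\bM'_1,\bA_1)\to0 .
$$
Both vectors are asymptotically tight, because $A_1$ is. They therefore have the same limit laws along subsequences.

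The vectors take their values in the set
$$
E=\Big\{(\by,\bz): z_j\ge0,\ \textstyle\sum_jz_j>0,\ y_j=0\text{ whenever }z_j=0\Big\}.
$$
The limit laws are also carried by $E$. Indeed $\log A_1=O_\bP(1)$, and given $\bA_1$ the coordinates of $\bM_1'$ are $N(0,A_1(J_j))$. To a point of $E$, with $\bar z=\sum_jz_j$, associate the polygonal function with vertices
$$
\Big(\frac{z_1+\dots+z_j}{\bar z},\ \frac{y_1+\dots+y_j}{\sqrt{\bar z}}\Big),\qquad 0\le j\le N .
$$
Vertices with the same abscissa coincide, so this defines a continuous map $\Pi:E\to C[0,1]$. For bounded Lipschitz $\Psi:C[0,1]\to\bR$ it follows that
$$
\bE\Psi(\Pi(\bM_1,\bA_1))-\bE\Psi(\Pi(\bM'_1,\bA_1))\to0 .
$$
The two polygons differ from $Q_1$ and $Q_1'$ by at most $\omega_k(1)/\sqrt{A_1}$ and $\omega'_k(1)/\sqrt{A_1}$. By \eqref{kill} and Lemma \ref{osc},
\begin{equation}\label{small}
\bP\big(\omega_k(1)\vee\omega'_k(1)>\epsilon\big)\le\bP(A_1>K)+Ce^K2^{-4k/5}\epsilon^{-4}.
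\end{equation}
Letting $k\to\infty$ after $T\to\infty$, we conclude that $\bE\Psi(Q_1)-\bE\Psi(Q'_1)\to0$. Finally, $Q_1'$ has the law of $B$.
\end{proof}

\begin{theorem}\label{iff}
Let $w=1$. For every diffusion satisfying ${\cal NE}$ the following are equivalent:
\begin{enumerate}
\item[(a)] $Q_T\Rightarrow B$;
\item[(b)] $\mu(T):=\bE\int_0^1Q_T(u)\de u\to0$;
\item[(c)] $R_T=o_\bP(\sqrt T)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma \ref{osc} with $k=0$ and \eqref{kill} give $\bE\sup_u|Q_T(u)|^4\le C$ for all $T$. So $\mu$ is bounded, and (a) implies (b). In the original time scale, Lemma \ref{bias} reads
$$
\beta_T=\int_0^\infty2e^{-2s}s^{3/2}\mu(sT)\de s .
$$
Hence (b) implies $\beta_T\to0$. By \eqref{kill} and Lemma \ref{trip}, $\bP(R_T>r\sqrt T)\le C\beta_Tr^{-5}$, which gives (c). Theorem \ref{suff} shows that (c) implies (a).
\end{proof}

The equivalence extends to any weight with $A_\infty=\infty$ a.s., if observation is stopped when $A$ reaches $T$. Indeed, in the clock $A$ the process solves \eqref{sde} with coefficients $S/w^2$ and $\sigma/w$.

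Here are some examples with $\sigma=w=1$. Condition (c) holds whenever $\sup_{t\le T}|X_t|=o_\bP(\sqrt T)$. If $S\ge\theta>0$, every descent of $X$ is bounded by a descent of $W_t+\theta t$, so $R_T=O_\bP(\log T)$. If $S(x)=\theta x$ with $\theta>0$, the same comparison or its mirror image applies after the last visit to $[-1,1]$. The ergodic case $\theta<0$ falls under Theorem \ref{rec} below. For $S=0$ the law of $R_T/\sqrt T$ does not depend on $T$, and (c) fails. Thus for the linear drift $\theta x$ we have $Q_T\Rightarrow B$ exactly when $\theta\ne0$.

\section{Goodness of fit test}\label{test}
We now test $H_0:S=S_0$. Fix $\varepsilon\in(0,1)$, define $c_\varepsilon$ by $\bP(\sup_u|B(u)|>c_\varepsilon)=\varepsilon$, and put
$$
D_T=\sup_{x\in\bR}|V_T(x)|,\qquad \phi_T^*=\one_{\{D_T>c_\varepsilon\}} .
$$
In this section all probabilities refer to $H_0$, under which $D_T=\sup_u|Q_T(u)|$. Whenever $Q_T\Rightarrow B$, the size of $\phi_T^*$ tends to $\varepsilon$. Every other continuous functional of $Q_T$, such as the Cram\'er--von Mises statistic $\int_0^1Q_T(u)^2\de u$, is then asymptotically distribution free as well. The necessity in Theorem \ref{iff} concerns the process $Q_T$; we do not claim it for the law of $D_T$ alone.

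For the standardized score the error can be bounded at a finite horizon.

\begin{theorem}\label{rate}
Let $w=1$. There is a universal constant $C$ such that, for all $S_0,\sigma$ satisfying ${\cal NE}$, all $x_0$ and all $T>0$,
$$
\sup_{r}\Big|\bP(D_T\le r)-\bP\big(\sup_u|B(u)|\le r\big)\Big|\le C\Big(\frac1{\sqrt T}\int_0^\infty e^{-s}\,\bE R_{sT}\,\de s\Big)^{1/5}.
$$
\end{theorem}
\begin{proof}
Work in the reduced model. By Lemma \ref{trip} and $\zeta\le\eta$, it is enough to obtain the bound $C\epsilon$ with $\epsilon=\beta^{1/5}\le1$. Let $k\ge0$ be the least integer with $2^{-k/5}\le\epsilon^2$. Put $N=2^k$ and $\lambda=\epsilon^{-1}\log(2N)$, so that $\lambda\le C\epsilon^{-3/2}$. We use the smooth maximum, as in Chernozhukov, Chetverikov and Kato (2013):
$$
\Sigma(\by)=\lambda^{-1}\log\sum_{j=1}^N2\cosh\big(\lambda(y_1+\dots+y_j)\big).
$$
It is within $\epsilon$ of $\max_j|y_1+\dots+y_j|$. Its partial derivatives of order $n=1,2,3$ are $\lambda^{n-1}$ times joint cumulants of variables bounded by one.

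Fix a smooth $\rho:\bR\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. The function $f=\rho((\Sigma-r)/\epsilon)$ satisfies the assumptions of Lemma \ref{swap} with $\delta=\epsilon^3$ and $\Lambda=C\epsilon^{-4}$. Taking $K=1=A_1$, we get
$$
|\bE f(\bM_1+\bM'_\vartheta-\bM'_1)-\bE f(\bM'_\vartheta)|\le C\epsilon^{-4}\beta=C\epsilon .
$$
The variable $\sup_x|M'_\vartheta(x)-M'_1(x)|$ has the law of $\sqrt{\vartheta-1}\sup_u|B(u)|$. It therefore exceeds $\epsilon$ with probability at most $C\epsilon$. Write $D=\sup_u|Q_1(u)|$ and $D'=\sup_u|Q_1'(u)|$. Using also \eqref{small}, we see that outside an event of probability $C\epsilon$
$$
|\Sigma(\bM_1+\bM'_\vartheta-\bM'_1)-D|\le3\epsilon,\qquad|\Sigma(\bM'_\vartheta)-D'|\le3\epsilon .
$$
So $\bP(D\le r-3\epsilon)\le\bP(D'\le r+4\epsilon)+C\epsilon$, and likewise with $D$ and $D'$ exchanged. The variable $D'$ has the law of $\sup_u|B(u)|$, whose density is bounded. The result follows.
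\end{proof}

The exponent $1/5$ is not claimed to be optimal. We next show that a weight removes the obstruction of Theorem \ref{iff} for every recurrent process, with no assumption of regular variation.

\begin{theorem}\label{rec}
Let $S_0$ be recurrent and $w\in{\cal L}^2(m_{S_0})$. Then $Q_T\Rightarrow B$, and the size of $\phi^*_T$ tends to $\varepsilon$.
\end{theorem}
\begin{proof}
We check the assumptions of Theorem \ref{suff}. Pass to the natural scale, without rescaling time. The state space is $\bR$, and $\int g^2\de y=\int w^2\de m_{S_0}<\infty$. Let $L_t$ be the local time at $x_0$, and take $v_T=\bE L_T$. This is a deterministic equivalent in the sense of Loukianova and Loukianov (2008), and it tends to infinity. Its derivative is the transition density from $x_0$ to $x_0$ with respect to the speed measure. That density is nonincreasing in time by the spectral representation (It\^o and McKean, 1965, Section 4.11). So $v$ is concave, and
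$$
\bE(L_{(1+\delta)T}-L_T)\le\delta v_T .
$$
For $0<\epsilon\le1$, the variable $L_{\epsilon\eta T}$ is exponential with mean $\bE v_{\epsilon\eta T}\ge v_T\bE[1\wedge\epsilon\eta]\ge\epsilon v_T/2$. Hence $\bP(L_T\le\epsilon^2v_T)\le e^{-1/\epsilon}+2\epsilon$. Together with Markov's inequality and \eqref{ratio}, these bounds give ${\cal N}$.

Tanaka's formula, stopped on leaving $(x_0-r,x_0+r)$, gives
$$
r\,\bP\Big(\sup_{t\le T}|X_t-x_0|\ge r\Big)\le v_T .
$$
Since $g\in{\cal L}^2(\de y)$, we have $\ell[x_0-r,x_0+r]=o(\sqrt r)$ as $r\to\infty$. The whole range of the path thus has $\ell$-length $o_\bP(\sqrt{v_T})$, and this length bounds $R_T$.
\end{proof}

Theorem \ref{rec} holds for each $x_0$, hence for any initial value independent of $W$. If $S_0$ is ergodic, $\sigma$ is bounded and $w=\sigma$, then $A_T/T$ converges to a positive constant, and we recover the limit law of Negri and Nishiyama (2009). A suitable weight always exists. With $p_0=p_{S_0}$, the function
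$$
w_0=\frac{\sigma\,p_0'}{1+|p_0|}
$$
satisfies $\int w_0^2\,\de m_{S_0}=2$ for every recurrent $S_0$.

\section{Consistency of the test}\label{asy}
An {\em alternative} is a drift $S_1$ that satisfies ${\cal NE}$ and differs from $S_0$ on a set of positive Lebesgue measure. If $D_T\to\infty$ a.s.\ under $S_1$, then the power of $\phi^*_T$ against $S_1$ tends to one.

\begin{theorem}\label{cons}
\begin{enumerate}
\item[(i)] For any $S_0$ and any weight $w$, we have $D_T\to\infty$ a.s.\ under every recurrent alternative $S_1$ with $w\in{\cal L}^2(m_{S_1})$.
\item[(ii)] If $S_0$ is recurrent and $w=w_0$, then $D_T\to\infty$ a.s.\ under every alternative, recurrent or transient.
\item[(iii)] If $S_0$ is transient, there is an alternative against which no test of asymptotic size less than one is consistent.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $\Delta_T=\sqrt{A_T}\,D_T$. Let $L_T$ be the local time of $X$ at $0$, which is also that of $p_{S_1}(X)$ at $0$.

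(i) Let $S_1$ be any recurrent alternative. By Lebesgue's differentiation theorem there is a bounded interval $J=(x,y]$ with $\int_Jg\,(S_1-S_0)\de m_{S_1}\ne0$. Under $S_1$,
$$
\sqrt{A_T}\big(V_T(y)-V_T(x)\big)=M_T(J)+\int_0^T\big(g\,(S_1-S_0)\one_J\big)(X_t)\de t .
$$
By \eqref{ratio} the bracket of the martingale is of order $L_T$, so the martingale is $o(L_T)$ a.s. Applying \eqref{ratio} to the last term, we obtain
\begin{equation}\label{signal}
\liminf_{T\to\infty}\Delta_T/L_T>0\quad\text{a.s.}
\end{equation}
If $w\in{\cal L}^2(m_{S_1})$, then $A_T=O(L_T)$ a.s., and (i) follows.

(ii) Let $F=\log(1+|p_0|)$. Then $F'={\rm sgn}\cdot w_0/\sigma$ has a jump of size $2$ at the origin. Elsewhere it is locally absolutely continuous, and $\frac12\sigma^2F''+S_0F'=-\frac12w_0^2$ a.e. The It\^o--Tanaka formula gives, under any drift,
$$
F(X_T)-F(x_0)=\sqrt{A_T}\big(V_T(\infty)-2V_T(0)\big)-\tfrac12A_T+L_T .
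$$
Consequently
\begin{equation}\label{path}
3\Delta_T\ge\tfrac12A_T+Y_T,\qquad Y_T=F(X_T)-F(x_0)-L_T .
\end{equation}
If $S_1$ is recurrent, then \eqref{signal}, \eqref{path} and $F\ge0$ give $A_T=O(\Delta_T)$ a.s. Since $A_T\to\infty$, we get $D_T\to\infty$. If $S_1$ is transient, then $|X_T|\to\infty$ and $L_\infty<\infty$ a.s. The recurrence of $S_0$ means that $F(\pm\infty)=\infty$, so $Y_T\to\infty$. For large $T$, \eqref{path} and the inequality of arithmetic and geometric means yield $3D_T\ge\sqrt{2Y_T}\to\infty$.

(iii) Let $O=\int_0^\infty\one_{[0,1]}(X_t)\de t$. Under $S_0$, transience gives $\sup_x\bE_xO<\infty$. By the Markov property, $\bE O^n\le n!\,(\sup_x\bE_xO)^n$. So $\bE e^{\theta^2O/2}<\infty$ for some $\theta>0$. Take $S_1=S_0+\theta\sigma\one_{[0,1]}$. Novikov's criterion on $[0,\infty]$ and Girsanov's theorem show that $S_1$ satisfies ${\cal NE}$, and that the laws of the entire path under $S_0$ and $S_1$ are equivalent. A test consistent against $S_1$ tends to one in probability under $S_1$, hence also under $S_0$. Its size therefore tends to one.
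\end{proof}

Theorems \ref{rec} and \ref{cons} show that a test of asymptotic size $\varepsilon$ that is consistent against every alternative exists if and only if $S_0$ is recurrent. In that case the asymptotically distribution free test $\phi^*_T$ with weight $w_0$ is such a test.

\section*{References}
{\leftskip5mm

\back Assaf, S., Forman, N., Pitman, J. (2015). The quantile transform of simple walks and Brownian motion, {\sl Electronic Journal of Probability}, {\bf 20}, no.~90.

\back Chan, N.H., Zhang, R. (2013). Marked empirical processes for non-stationary time series, {\sl Bernoulli}, {\bf 19}, 2098--2119.

\back Chernozhukov, V., Chetverikov, D., Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors, {\sl The Annals of Statistics}, {\bf 41}, 2786--2819.

\back Cs\'aki, E., F\"oldes, A. (2000). Asymptotic independence and additive functionals, {\sl Journal of Theoretical Probability}, {\bf 13}, 1123--1144.

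\back H\"opfner, R., L\"ocherbach, E. (2003). Limit theorems for null recurrent Markov processes, {\sl Memoirs of the American Mathematical Society}, {\bf 161}, no.~768.

\back It\^o, K., McKean, H.P. (1965). {\sl Diffusion Processes and Their Sample Paths}, Springer, Berlin.

\back Kleptsyna, M., Kutoyants, Y.A. (2014). On asymptotically distribution free tests with parametric hypothesis for ergodic diffusion processes, {\sl Statistical Inference for Stochastic Processes}, {\bf 17}, 295--319.

\back Koul, H.L., Stute, W. (1999). Nonparametric model checks for time series, {\sl The Annals of Statistics}, {\bf 27}, 204--236.

\back Kutoyants, Y.A. (2010). On the goodness-of-fit testing for ergodic diffusion processes, {\sl Journal of Nonparametric Statistics}, {\bf 22}, 529--543.

\back Loukianova, D., Loukianov, O. (2008). Uniform deterministic equivalent of additive functionals and non-parametric drift estimation for one-dimensional recurrent diffusions, {\sl Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, {\bf 44}, 771--786.

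\back Masuda, H., Negri, I., Nishiyama, Y. (2011). Goodness-of-fit test for ergodic diffusions by discrete-time observations: an innovation martingale approach, {\sl Journal of Nonparametric Statistics}, {\bf 23}, 237--254.

\back Negri, I., Nishiyama, Y. (2009). Goodness of fit test for ergodic diffusion processes, {\sl Annals of the Institute of Statistical Mathematics}, {\bf 61}, 919--928. arXiv:math/0701022.

\back Revuz, D., Yor, M. (1999). {\sl Continuous Martingales and Brownian Motion}, third edition, Springer, Berlin.

\back Tsukuda, K., Nishiyama, Y. (2020). Weak convergence of marked empirical processes in a Hilbert space and its applications, {\sl Electronic Journal of Statistics}, {\bf 14}, 3914--3938.

}
\end{document}
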